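\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}

\title{An exponential lower bound on input-to-state gains w.r.t.~attractors of Nagumo-type equations on large domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small\noindent
We show that local input-to-state stability w.r.t.~the global attractor can degenerate exponentially with the size of the domain. We consider Dirichlet problems whose nonlinearity $g$ has a linearly stable zero at the origin, is positive to the left of it, and has a primitive with a simple first positive zero. On the dilates $L\Omega$ of any smooth bounded domain, for a suitable input profile and some $\kappa>0$, disturbances of amplitude $\e^{-\kappa L}$ drive a solution from the attractor to a distance of the largest possible order. For bistable $g$ on the unit ball and nonnegative $C^1$ profiles with nonzero gradient at the center, the critical value of $\kappa$ is exactly $2\sqrt{-g'(0)}$.
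\end{abstract}

\section{Introduction}

This paper deals with the disturbed reaction-diffusion equations
\begin{align} \label{eq:pde}
\begin{split}
\partial_t y(t,\zeta) &= \Delta y(t,\zeta) + g(y(t,\zeta)) + h(\zeta/L)\, u(t) \qquad (\zeta \in \Omega_L) \\
y(t,\zeta) &= 0 \qquad (\zeta \in \partial \Omega_L)
\end{split}
\end{align}
on the dilates $\Omega_L := L\Omega$, $L \ge 1$, of a smooth bounded domain $\Omega \subset \R^d$. The nonlinearity $g$ and the bounded input profile $h$ are fixed, and $u \in L^\infty([0,\infty),\R)$ is the disturbance. Under the usual dissipativity assumptions on $g$, the undisturbed equation has a global attractor $\Theta_L \subset L^2(\Omega_L)$. Dashkovskiy, Kapustyan and Schmid~\cite{DKS} proved that~\eqref{eq:pde} is locally input-to-state stable w.r.t.~$\Theta_L$. That is, for each $L$ there are $\beta \in \mathcal{KL}$, $\gamma \in \mathcal{K}$ and $r_{0x}, r_{0u} > 0$ such that
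\begin{align} \label{eq:liss}
\norm{y(t,y_0,u)}_{\Theta_L} \le \beta(\norm{y_0}_{\Theta_L},t) + \gamma(\norm{u}_\infty) \qquad (t \ge 0)
\end{align}
whenever $\norm{y_0}_{\Theta_L} \le r_{0x}$ and $\norm{u}_\infty \le r_{0u}$. Here $\norm{\cdot}_{\Theta_L}$ is the $L^2$-distance from $\Theta_L$.

We ask whether $\gamma$ and $r_{0u}$ can be chosen with a moderate dependence on $L$. To this end we study
\begin{align*}
\gamma_L(r) := \sup \big\{ \norm{y(t,y_0,u)}_{\Theta_L} : y_0 \in \Theta_L,\ \norm{u}_\infty \le r,\ t \ge 0 \big\}.
\end{align*}
Every gain in~\eqref{eq:liss} satisfies $\gamma \ge \gamma_L$ on $[0,r_{0u}]$, and the maximum principle gives the trivial bound $\gamma_L(r) \le C L^{d/2}$ for $r \le 1$.

We assume that $g(0) = 0$, that $g'(0) = -m^2$ with $m>0$, that $g > 0$ on $(-\infty,0)$, and that $G(s) := \int_0^s g$ has a first positive zero which is simple (Condition~\ref{cond:g}). The standard example is the Nagumo nonlinearity $g(s) = s(1-s)(s-a)$ with $0 < a < 1/2$. Our results are as follows.
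\begin{itemize}
\item[(i)] For every such $g$, every $d \ge 1$ and every $\Omega$, there are a smooth profile $h \ge 0$ and a $\kappa > 0$ such that
\begin{align} \label{eq:lower}
\liminf_{L \to \infty} L^{-d/2}\, \gamma_L(\e^{-\kappa L}) > 0.
\end{align}
If $\Omega$ is convex, every nonnegative $C^1$ profile without critical points will do (Lemma~\ref{lm:profiles} and Theorem~\ref{thm:lower}).
\item[(ii)] Let $\Omega$ be the unit ball and let $h \ge 0$ be $C^1$ with $\nabla h(0) \ne 0$. Then~\eqref{eq:lower} holds for every $\kappa \in (0,2m)$. If $g$ is bistable, then $L^{-d/2} \gamma_L(\e^{-\kappa L}) \to 0$ for every $\kappa > 2m$ (Theorem~\ref{thm:sharp}).
\end{itemize}
So in the situation of~(i), every estimate~\eqref{eq:liss} on a large domain has either $r_{0u} < \e^{-\kappa L}$ or $\gamma(\e^{-\kappa L}) \ge c L^{d/2}$. Beyond exponentially small amplitudes, it is no better in order of magnitude than the trivial bound. By contrast, if $G \le 0$ everywhere and the other assumptions are kept, then $\Theta_L = \{0\}$ and $\gamma_L(r) \le C L^{d/2} r$ on an interval of amplitudes that does not depend on $L$. See the end of Section~\ref{sec:lower}.

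We know of no earlier lower bound for input-to-state gains w.r.t.~attractors in terms of the size of the domain. The results of~\cite{DKS} and the asymptotic gain results of~\cite{SKD} are qualitative. Estimates for rates of attraction and for the distance between attractors, such as those in~\cite{BV}, \cite{Kostin}, \cite{ABC}, are upper bounds on a fixed domain.

The mechanism behind~\eqref{eq:lower} is that a critical nucleus interacts only exponentially weakly with the boundary. This is well known from the theory of metastability~\cite{CP}, \cite{Ward} and of spike-layer solutions~\cite{NW}, \cite{NTW}, where the exponent $2m$ also appears. What is needed here in addition is to reach a displaced nucleus from the attractor with a scalar input, and to measure its effect against the whole attractor. We use a connectedness argument for the first task and moving planes for the second. The nucleus is pushed to a place where no element of $\Theta_L$ can have a peak, and there it is made to grow. We do not assume that the nucleus is unique or nondegenerate.

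Throughout, $\norm{\cdot}$ is the norm of $L^2(\Omega_L)$ and $\nu$ is the outer unit normal. Open balls in $\R^d$ are written $B_R(\xi)$, with $B_R := B_R(0)$. Functions with zero boundary values are extended by zero. A \emph{cutoff} is a compactly supported Lipschitz function $\R^d \to [0,1]$. The letters $c, C$ denote positive constants that do not depend on $L$ and may change from line to line.

\section{Some preliminaries}

This section collects the facts about the attractor and about stationary solutions that we need. We start with our standing assumptions. The first of them is the one imposed on $\Omega$ and $g$ in~\cite{DKS}.

\begin{cond} \label{cond:g}
\begin{itemize}
\item[(i)] $\Omega \subset \R^d$ is a smooth bounded domain, $g \in C^1(\R,\R)$, and for some $p \ge 2$ and $\alpha_0, \alpha_1, \alpha_2, \lambda > 0$,
\begin{align*}
-\alpha_0 - \alpha_1 |s|^p \le g(s)s \le \alpha_0 - \alpha_2 |s|^p, \qquad g'(s) \le \lambda \qquad (s \in \R).
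\end{align*}
\item[(ii)] $g(0) = 0$, $g'(0) = -m^2$ with $m > 0$, and $g(s) > 0$ for $s < 0$.
\item[(iii)] $G$ has a positive zero, and the smallest one, $b$, satisfies $g(b) > 0$.
\end{itemize}
\end{cond}

Let $z$ be the smallest zero of $g$ in $(b,\infty)$, so that $G < 0$ on $(0,b)$ and $G > 0$ on $(b,z]$. Fix $M$ with $g \le -1$ on $[M,\infty)$. Given $\mu \in (0,m)$, which will be specified later, fix $\delta \in (0,b/4]$ with
\begin{align} \label{eq:delta}
g'(s) < -\mu^2 \qquad (|s| \le 3\delta).
\end{align}
The energy is
\begin{align*}
E(v) := \int \Big( \frac12 |\nabla v|^2 - G(v) \Big),
\end{align*}
and $E(v;B)$ is the same integral taken over $B$.

We use the comparison principle and local elliptic and parabolic estimates freely. The constants in these estimates are uniform in $L \ge 1$, also at the boundary. We also use the following standard facts~\cite{Robinson}, \cite{BV}. The attractor $\Theta_L$ is connected and is the union of the bounded complete orbits. For a time-independent forcing term $f$, the functional $E(v) - \int f v$ is a strict Lyapunov function, so the limit sets of bounded orbits consist of equilibria. Testing the equation with the negative part of $y$ and with $(y-M)_+$ shows that
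\begin{align*}
\Theta_L \subset X_L^+ := \{ v \in L^2(\Omega_L) : 0 \le v \le M \}.
\end{align*}
The set $X_L^+$ is positively invariant for all forcing terms with values in $[0,1]$.

Let $\omega$ be a unit vector. We call the open half-space $\{\xi \cdot \omega > l_0\}$ \emph{admissible} if, for every $l \ge l_0$, the reflection of $\Omega \cap \{\xi \cdot \omega > l\}$ in the hyperplane $\{\xi \cdot \omega = l\}$ lies in $\Omega$. The \emph{heart} $H$ of $\Omega$ is the closed set of those points of $\ol\Omega$ that lie in no admissible half-space. For convex domains this notion comes from~\cite{BMS}. The heart of the unit ball is $\{0\}$.

Fix $\rho_0 > 0$ such that all interior tangent balls of radius $\rho_0$ lie in $\Omega$. Then $\Omega$ is a union of balls of radius $\rho_0$, and a half-space that contains none of their centers is admissible. In particular, $\{\xi \cdot \omega > \max_{\xi' \in \ol\Omega} \xi' \cdot \omega - \rho_0\}$ is admissible for every $\omega$. Hence
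\begin{align} \label{eq:heart}
\Omega \setminus H \ne \emptyset, \qquad \text{and} \qquad \dist(H,\partial\Omega) \ge \rho_0 \text{ if $\Omega$ is convex.}
\end{align}

The next lemma is a version for caps of the symmetry theorems for attractors in~\cite{BS}, \cite{Polacik}.

\begin{lm} \label{lm:reflection}
Assume Condition~\ref{cond:g}. Let $\{\xi \cdot \omega > l_0\}$ be admissible, let $l \ge l_0$, and let $\zeta'$ denote the reflection of $\zeta$ in $\{\zeta \cdot \omega = lL\}$. Then every $\theta \in \Theta_L$ satisfies
\begin{align*}
\theta(\zeta') \ge \theta(\zeta) \qquad (\zeta \in \Sigma := \Omega_L \cap \{\zeta \cdot \omega > lL\}).
\end{align*}
In particular, if $\Omega$ is the unit ball, all elements of $\Theta_L$ are radial and radially nonincreasing.
\end{lm}

\begin{proof}
By continuity we may assume $l > l_0$. For a function $v$, put $W_v(\zeta) := v(\zeta') - v(\zeta)$ and $k_v := \int_0^1 g'(v + \tau W_v) \,\mathrm{d}\tau$.

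First let $v$ be a positive equilibrium. Then $\Delta W_v + k_v W_v = 0$ in $\Sigma$, and the method of moving planes~\cite{GNN}, \cite{BN} gives $W_v \ge 0$. Let $\zeta_0$ maximize $\zeta \cdot \omega$ on the closure of a component of $\Sigma$. Then $\zeta_0 \in \partial\Omega_L$ and $\nu(\zeta_0) = \omega$. For small $s > 0$, the point $\zeta_0'$ is the reflection of $\zeta_0 - s\omega \in \Omega_L$ in $\{\zeta \cdot \omega = lL - s/2\}$. Hence $\zeta_0' \in \Omega_L$ and $W_v(\zeta_0) > 0$. So on each component $W_v$ is positive and has a nonzero boundary trace. Picone's inequality
\begin{align*}
\int_\Sigma \big( |\nabla\phi|^2 - k_v \phi^2 \big) \ge \int_\Sigma W_v^2\, |\nabla (\phi/W_v)|^2 \qquad (\phi \in H_0^1(\Sigma))
\end{align*}
now shows that the first Dirichlet eigenvalue of $-\Delta - k_v$ on $\Sigma$ is positive.

Next let $\theta(t)$ be a nonzero complete orbit in $\Theta_L$. By~\eqref{eq:delta}, solutions below $\delta$ decay exponentially, so $0$ is not in its $\alpha$-limit set. That set is therefore a compact subset of $C(\ol\Omega_L)$ consisting of positive equilibria. Consequently, the first eigenvalue of $-\Delta - k_{\theta(t)}$ is at least some $\eta > 0$ for all sufficiently negative $t$. The negative part $W^-$ of $W_{\theta(t)}$ lies in $H_0^1(\Sigma)$ and satisfies $\frac{\mathrm{d}}{\mathrm{d}t} \|W^-\|^2 \le -2\eta \|W^-\|^2$ for these $t$. Being bounded, it vanishes for these $t$. By the maximum principle it vanishes for all $t$.
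\end{proof}

\begin{lm} \label{lm:decay}
Assume Condition~\ref{cond:g}. Let $D$ be $\Omega_L$, a half-space or $\R^d$. Let $0 \le v \le M$ solve $\Delta v + g(v) + f = 0$ in $D$ with $v = 0$ on $\partial D$, where $f$ is bounded. Then
\begin{align*}
v(\zeta) + |\nabla v(\zeta)| \le C \big( \e^{-\mu \dist(\zeta, \{v \ge \delta\})} + \norm{f}_\infty \big) \qquad (\zeta \in \ol D).
\end{align*}
\end{lm}

\begin{proof}
Let $\ell \le \dist(\zeta,\{v \ge \delta\})$. By~\eqref{eq:delta} there is a $\mu_1 > \mu$ with $\Delta v \ge \mu_1^2 v - \norm{f}_\infty$ in $D \cap B_\ell(\zeta)$. Let $I(|\xi|)$ be the mean of $\e^{\mu_1 \xi \cdot \omega}$ over all unit vectors $\omega$, and note that $I(\ell) \ge c\, \e^{\mu \ell}$. Comparison with $M I(|\cdot - \zeta|)/I(\ell) + \norm{f}_\infty/\mu_1^2$ gives the bound on $v$. Since $|g(v)| \le Cv$, the bound on $\nabla v$ follows from local elliptic estimates.
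\end{proof}

A solution $U$ of $\Delta U + g(U) = 0$ in $\R^d$ is called \emph{stable} if $\int (|\nabla\phi|^2 - g'(U)\phi^2) \ge 0$ for all compactly supported $\phi \in H^1(\R^d)$. It is called a \emph{spike} if $0 < U \le M$ and $U \to 0$ at infinity. By Lemma~\ref{lm:decay}, spikes and their gradients decay exponentially.

Let $E_*$ be the infimum of $\max E \circ \sigma$ over all continuous paths $\sigma$ in $\{v \in H^1(\R^d) : 0 \le v \le M\}$ from $0$ to a point of negative energy. Such paths exist because $G(z) > 0$. Moreover $E_* > 0$, by Sobolev's inequality and the bound $-G(s) \ge m^2 s^2/4 - C s^{2+2/d}$ on $[0,M]$.

\begin{lm} \label{lm:spikes}
Assume Condition~\ref{cond:g} and let $U$ be a spike.
\begin{itemize}
\item[(i)] $\max U \ge b$ and $E(U) \ge E_*$.
\item[(ii)] $U$ is not stable.
\item[(iii)] If $W$ is a bounded solution of $\Delta W + g(W) = 0$ in $\R^d$ with $W \ge U$ and $W \ne U$, then $W \ge z$.
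\end{itemize}
\end{lm}

\begin{proof}
(i) We construct paths as in~\cite{JT}. Note that $\max U < M$. Put $A := \frac12 \int |\nabla U|^2$. Pohozaev's identity reads $(d-2)A = d \int G(U)$. For $d \ge 2$ it gives $\int G(U) \ge 0$ and hence $\max U \ge b$.

If $d \ge 3$, the energy along the path $s \mapsto U(\cdot/s)$ is maximal at $s = 1$ and tends to $-\infty$.

If $d = 2$, then $E(\tau U(\cdot/s)) = \tau^2 A - s^2 \int G(\tau U)$. The last integral vanishes at $\tau = 1$ and has derivative $2A > 0$ there. So we raise $\tau$ from $0$ to a value slightly above $1$ while $s$ is small, and then increase $s$. This leads to negative energies, along a path on which the energy exceeds $E(U) = A$ by arbitrarily little.

If $d = 1$, then $\frac12 U'^2 = -G(U)$. So, after a translation, $U$ is even with $\max U = U(0) = b$. The functions $U(|\cdot| + s)$, $s \ge 0$, connect $0$ to $U$ with energy at most $E(U)$. We then multiply $U$ by a factor $\tau$ that grows to a value slightly above $1$, and insert a growing plateau of height $\tau b$ at the origin. Since $G(\tau b) > 0$, the conclusion is the same as for $d=2$.

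(ii) The function $\partial_1 U \in H^1(\R^d)$ solves the linearized equation and changes sign. If $U$ were stable, $|\partial_1 U|$ would minimize the quadratic form and so solve the same equation. This contradicts the strong maximum principle.

(iii) We use the sliding method~\cite{BN}. By the strong maximum principle, $W > U$, so $W$ is not a translate of $U$. The set $S := \{\xi : U(\cdot - \xi) \le W\}$ is closed and contains $0$, and the inequality is strict for $\xi \in S$. If $\xi'$ is close to $\xi \in S$, then $U(\cdot - \xi') < W$ on a ball outside of which $U(\cdot - \xi') < \delta$. At a positive maximum of $U(\cdot - \xi') - W$, the Laplacian of this function would thus be positive by~\eqref{eq:delta}. So $\xi' \in S$. Hence $S = \R^d$ and $W \ge \max U \ge b$. Comparison with the solution of $\dot s = g(s)$, $s(0) = b$, gives $W \ge z$.
\end{proof}

The last lemma of this section is a form of the spreading argument of~\cite{AW}.

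\begin{lm} \label{lm:spreading}
Assume Condition~\ref{cond:g}. There are $R_0, T_0 > 0$ and a continuous $w \ge 0$ with compact support in $B_{R_0}$ and $b < w(0) = \max w < z$ that has the following property. The solution of the undisturbed Dirichlet problem on $B_{R_0}$ with initial value $w$ lies, at time $T_0$, above $w(\cdot - \xi)$ for all $|\xi| \le 1$.
\end{lm}

\begin{proof}
Let $w$ minimize $E$ on $\{v \in H_0^1(B) : 0 \le v \le z\}$, where the ball $B$ is so large that the minimum is negative. As $g(0) = g(z) = 0$, the function $w$ solves the stationary equation in $B$, and $b < \max w < z$. We translate a maximum point to the origin.

Extended by zero, $w$ is a subsolution. So the solution on $\R^d$ that starts at $w$ increases, locally uniformly, to a positive stationary solution $W$. Whenever $w(\cdot - \xi) \le W$, the inequality is strict by the strong maximum principle. As $w$ has compact support, the set of these $\xi$ is open and closed. Hence $W > \max w$ everywhere. It remains to choose $T_0$ large and then $R_0$ large, since the solutions of the Dirichlet problems on $B_{R_0}$ converge locally uniformly to the solution on $\R^d$.
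\end{proof}

\section{An exponential lower bound on the gain} \label{sec:lower}

We now prove~\eqref{eq:lower}. For $\xi \in \ol\Omega$ and $\rho > 0$, let $N_\rho(\xi)$ be the closed convex cone generated by the normals $\nu(\xi')$ with $\xi' \in \partial\Omega \cap B_\rho(\xi)$. If there are no such points, $N_\rho(\xi) := \{0\}$. The following condition says that, within the heart, the push of the disturbance cannot be balanced by the nearby boundary.

\begin{cond} \label{cond:h}
$h \in C^1(\ol\Omega)$ is nonnegative and not identically zero, $\rho > 0$, and $\nabla h(\xi) \notin N_\rho(\xi)$ for all $\xi \in H$.
\end{cond}

\begin{lm} \label{lm:profiles}
For every smooth bounded domain $\Omega$, Condition~\ref{cond:h} holds for some smooth $h$ and some $\rho$. If $\Omega$ is convex, it holds with $\rho = \rho_0$ for every nonzero $C^1$ profile $h \ge 0$ that has no critical point in $H$. If $\Omega$ is the unit ball, it holds with $\rho = 1$ for every $C^1$ profile $h \ge 0$ with $\nabla h(0) \ne 0$.
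\end{lm}

\begin{proof}
The last two assertions follow from~\eqref{eq:heart}, and they cover $d = 1$. Let $d \ge 2$. Choose a Morse function that is positive in $\Omega$ and equals $\dist(\cdot,\partial\Omega)$ near $\partial\Omega$. Since $\Omega$ is connected, a diffeomorphism that is the identity near $\partial\Omega$ moves its finitely many critical points into the nonempty open set $\Omega \setminus H$. Let $h$ be the resulting function, so that $\nabla h \ne 0$ on $H$. For small $\rho$ we have $\nabla h(\xi) \cdot \nu(\xi') < 0$ whenever $\xi' \in \partial\Omega \cap B_\rho(\xi)$. Hence $\nabla h(\xi) \notin N_\rho(\xi)$ for $\xi \in H$.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:lower}, we fix $\kappa \in (0,2m\rho)$, choose $\mu < m$ with $\kappa < 2\mu\rho$, and put
\begin{align*}
r_L := \tfrac12 \e^{-\kappa L}, \qquad f_L := r_L\, h(\cdot/L), \qquad \eps_L := M \int_{\Omega_L} f_L.
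\end{align*}
Note that $\eps_L \to 0$. We write $S_L(t)$ for the semiflow on $X_L^+$ generated by~\eqref{eq:pde} with the constant disturbance $u = r_L$.

\begin{lm} \label{lm:threshold}
Assume Conditions~\ref{cond:g} and~\ref{cond:h}. For all large $L$ there are a $y_0 \in \Theta_L$ and an equilibrium $v_L$ of $S_L$ in the $\omega$-limit set of $y_0$ under $S_L$ such that $\max v_L \ge \delta$,
\begin{align} \label{eq:threshold}
E(v_L) \le \tfrac32 E_* + 2\eps_L, \qquad \text{and} \qquad E(v) \ge -2\eps_L \quad (v \in H_0^1(\Omega_L),\ 0 \le v \le v_L).
\end{align}
\end{lm}

\begin{proof}
Let $\mathcal{B}$ be the set of all $v \in X_L^+$ with $\norm{S_L(t)v}_\infty < \delta$ for some $t > 0$. For large $L$ the constant $\delta$ is a strict supersolution. So this inequality persists for all later times, and $0 \in \mathcal{B}$. The set $\mathcal{B}$ is open in $X_L^+$ by parabolic smoothing, and both $\mathcal{B}$ and its complement are positively invariant. Hence the boundary $\partial\mathcal{B}$ in $X_L^+$ is positively invariant. Since $G \le 0$ on $[0,\delta]$ and $E(v) - \int f_L v$ decreases along orbits,
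\begin{align} \label{eq:basin}
E(v) \ge -2\eps_L \qquad (v \in \mathcal{B} \cap H_0^1(\Omega_L)).
\end{align}

Choose a path $\sigma$ on $[0,1]$ as in the definition of $E_*$, with $\max E \circ \sigma < \frac32 E_*$. After multiplying by a cutoff, we may assume that all $\sigma(s)$ are supported in one ball. For large $L$ we translate this ball into $\Omega_L$. The $\omega$-limit set of $\sigma([0,1])$ under the \emph{undisturbed} semiflow is a connected subset of $\Theta_L$ on which $E \le \frac32 E_*$. It contains $0$, and it contains a point of energy at most $E(\sigma(1)) < 0$. For large $L$ the latter point is not in $\mathcal{B}$, by~\eqref{eq:basin}. So this connected set contains a point $y_0 \in \partial\mathcal{B}$.

Let $v_L$ be an $\omega$-limit point of $y_0$ under $S_L$. It is an equilibrium in $\partial\mathcal{B}$, so $\max v_L \ge \delta$, and it satisfies the first inequality in~\eqref{eq:threshold}. Applying $S_L(1)$ to points of $\mathcal{B}$ that converge to $v_L$, we obtain $w_n \in \mathcal{B}$ with $w_n \to v_L$ in $H_0^1(\Omega_L)$. If $v \in H_0^1(\Omega_L)$ and $0 \le v \le v_L$, then $\min\{v,w_n\}$ belongs to $\mathcal{B}$ by comparison and converges to $v$ in $H_0^1(\Omega_L)$. So the second inequality follows from~\eqref{eq:basin}.
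\end{proof}

As the energy density takes both signs, an energy bound alone does not show that $v_L$ is localized. We obtain localization from the following Liouville lemma, which is related to the Liouville theorems for stable solutions in~\cite{LWWW}. Its proof uses the quotient device of~\cite{BCN}, and also the following theorem from that paper.
\begin{itemize}
\item[(M)] If $g$ is locally Lipschitz and $g(0) \ge 0$, then every bounded positive solution of $\Delta U + g(U) = 0$ in a half-space, with zero boundary values, is increasing in the direction of the inner normal.
\end{itemize}

\begin{lm} \label{lm:liouville}
Assume Condition~\ref{cond:g}. Let $0 \le U \le M$ solve $\Delta U + g(U) = 0$ either in $\R^d$ or, with zero boundary values, in a half-space. Suppose that for every ball $B$ and every cutoff $\chi$ supported in $B$,
\begin{align*}
\text{\textup{(a)}} \quad E(\chi U) \ge 0, \qquad\qquad \text{\textup{(b)}} \quad E((1-\chi)U;B) \ge E(U;B).
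\end{align*}
Then $U = 0$.
\end{lm}

\begin{proof}
Both properties pass to limits of translates of $U$. We proceed in three steps.

In the first step, we exclude constants $U = s > 0$. Property~(b), with $\chi = 1$ on a large ball, gives $G(s) \ge 0$. As $g(s) = 0$, this means $s \ge z$. But then~(a) fails for a cutoff with $\chi U = z$ on a large ball.

In the second step, we treat the whole space. Assume $U \ne 0$. Then $U > 0$, and $A := \{U \ge \delta\}$ is nonempty by Lemma~\ref{lm:decay}. Applying~(b) with $\chi = \eps|\phi|/U$ for a test function $\phi$ and letting $\eps \to 0$, we see that $U$ is stable. Hence $\Delta\psi + g'(U)\psi = 0$ has a positive solution $\psi$. The quotients $\sigma_i := \partial_i U/\psi$ satisfy $\operatorname{div}(\psi^2 \nabla\sigma_i) = 0$. With $q := \sum_i \psi^2 |\nabla\sigma_i|^2$, Caccioppoli's inequality gives
\begin{align} \label{eq:caccioppoli}
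\int_{B_R} q \le C R^{-2} \int_{B_{2R}} |\nabla U|^2.
\end{align}

We claim that there are $R', \eta > 0$ with $\int_{B_{R'}(\zeta)} q \ge \eta$ for all $\zeta \in A$. Otherwise $\int_{B_n(\zeta_n)} q \to 0$ for some $\zeta_n \in A$. Note that $q$ does not change if $\psi$ is multiplied by a constant. By Harnack's inequality and elliptic estimates, a subsequence of $(U(\zeta_n + \cdot), \psi(\zeta_n + \cdot)/\psi(\zeta_n))$ converges to a pair $(U_\infty,\psi_\infty)$. Here $U_\infty(0) \ge \delta$, $\psi_\infty > 0$, and $\nabla U_\infty/\psi_\infty$ is a constant vector. So $U_\infty$ is constant or a monotone function of one variable. In both cases a positive constant is a limit of its translates, which contradicts the first step.

Let $n(R)$ be the number of unit lattice cubes that meet $A \cap B_R$. For large $R$, the claim, \eqref{eq:caccioppoli} and Lemma~\ref{lm:decay} yield
\begin{align*}
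1 \le n(R) \le C \int_{B_{2R}} q \le C R^{-2} \int_{B_{4R}} |\nabla U|^2 \le C R^{-2}\, n(8R).
\end{align*}
So $n(R)$ grows faster than every power of $R$. This contradicts $n(R) \le C R^d$.

In the third step, we treat the half-space. By the second step, $U(\zeta) \to 0$ as the distance of $\zeta$ from the boundary tends to infinity. So $U = 0$ by~(M).
\end{proof}

\begin{lm} \label{lm:location}
Assume Conditions~\ref{cond:g} and~\ref{cond:h}, and let $v_L$ be as in Lemma~\ref{lm:threshold}. Every sequence $L \to \infty$ has a subsequence for which there are points $\zeta_L \in \Omega_L$, a radius $R$ and a spike $U$ such that
\begin{itemize}
\item[(i)] $v_L < \delta$ outside $B_R(\zeta_L)$, $\dist(\zeta_L,\partial\Omega_L) \to \infty$, and $v_L(\zeta_L + \cdot) \to U$ locally uniformly,
\item[(ii)] $\zeta_L/L$ converges to a point $\xi \in \ol\Omega \setminus H$.
\end{itemize}
\end{lm}

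\begin{proof}
(i) Put $A_L := \{v_L \ge \delta\} \ne \emptyset$. For any points $\zeta_L \in A_L$, a subsequence of $v_L(\zeta_L + \cdot)$ converges, locally uniformly and in $H^1_{\mathrm{loc}}$, to a nonzero solution in $\R^d$ or in a half-space. By~\eqref{eq:threshold} the limit has property~(a) of Lemma~\ref{lm:liouville}, so it violates~(b). Arguing by contradiction, we obtain $R', \eta > 0$ with the following property. For all large $L$ and all $\zeta \in A_L$, there is a cutoff $\chi$ supported in $B_{R'}(\zeta)$ with
\begin{align*}
E((1-\chi)v_L) \le E(v_L) - \eta.
\end{align*}
If $n$ points of $A_L$ have mutual distances greater than $2R'$, we can make these modifications simultaneously. Then~\eqref{eq:threshold} gives $n\eta \le \frac32 E_* + 4\eps_L$. So $A_L$ is covered by a bounded number of balls of radius $3R'$.

After passing to a subsequence, $A_L$ therefore lies in a union of $n \ge 1$ balls $B_R(\zeta_L^j)$. Here $n$ and $R$ are fixed, the centers lie in $A_L$, their mutual distances tend to infinity, and $v_L(\zeta_L^j + \cdot) \to U_j \ne 0$. By Lemma~\ref{lm:decay}, each $U_j$ tends to $0$ at infinity. So by~(M) it is not a half-space solution. This means that $\dist(\zeta_L^j,\partial\Omega_L) \to \infty$ and that $U_j$ is a spike. Using Lemma~\ref{lm:decay}, the relation $r_L^2 L^d \to 0$ and Lemma~\ref{lm:spikes}~(i), we get
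\begin{align*}
\tfrac32 E_* \ge \lim E(v_L) = \sum_{j=1}^n E(U_j) \ge n E_*.
\end{align*}
Hence $n = 1$.

(ii) We may assume that $\zeta_L/L \to \xi \in \ol\Omega$. We locate $\xi$ by a translational Pohozaev identity, as is done for Schr\"odinger equations in~\cite{Wang}. Multiplying $\Delta v_L + g(v_L) + f_L = 0$ by $\nabla v_L$ and integrating, we obtain
\begin{align} \label{eq:balance}
\frac{L}{2 r_L} \int_{\partial\Omega_L} |\nabla v_L|^2\, \nu = \int_{\Omega_L} v_L(\zeta)\, (\nabla h)(\zeta/L) \,\mathrm{d}\zeta.
\end{align}
By Lemma~\ref{lm:decay}, the right-hand side converges to $\nabla h(\xi) \int U$. By the same lemma, the part of $\partial\Omega_L$ outside $B_{\rho L}(L\xi)$ contributes at most
\begin{align*}
C L^d\, r_L^{-1} \big( \e^{-2\mu(\rho - o(1))L} + r_L^2 \big)
\end{align*}
to the left-hand side. This tends to $0$ because $\kappa < 2\mu\rho$. The contribution of the rest of the boundary lies in the closed cone $N_\rho(\xi)$. So $\nabla h(\xi) \in N_\rho(\xi)$, and Condition~\ref{cond:h} gives $\xi \notin H$.
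\end{proof}

We can now prove the lower bound. The disturbance that we use takes only two values and switches once.

\begin{thm} \label{thm:lower}
Assume Conditions~\ref{cond:g} and~\ref{cond:h}, and let $0 < \kappa < 2m\rho$. Then there is a $c > 0$ such that
\begin{align*}
\gamma_L(\e^{-\kappa L}) \ge c\, L^{d/2}
\end{align*}
for all large $L$. In particular, for these $L$, every estimate~\eqref{eq:liss} with $r_{0u} \ge \e^{-\kappa L}$ has $\gamma(\e^{-\kappa L}) \ge c\, L^{d/2}$.
\end{thm}

\begin{proof}
Let $y_L(t)$ be the solution of~\eqref{eq:pde} with initial value $v_L$ and constant disturbance $2r_L = \e^{-\kappa L}$. Starting from the point $y_0 \in \Theta_L$ of Lemma~\ref{lm:threshold}, we can apply $u = r_L$ until the state is as close to $v_L$ as we wish, and then switch to $u = 2r_L$. By continuous dependence on the initial value,
\begin{align*}
\gamma_L(\e^{-\kappa L}) \ge \sup_{t \ge 0} \norm{y_L(t)}_{\Theta_L}.
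\end{align*}
It suffices to show that every sequence $L \to \infty$ has a subsequence along which the right-hand side is at least a positive multiple of $L^{d/2}$. We work along a subsequence as in Lemma~\ref{lm:location}, pass to further subsequences without comment, and proceed in four steps.

In the first step, we show that for large $L$ there is a first time $t_L$ with $\norm{y_L(t_L) - v_L}_\infty = \delta$. Since $f_L \ge 0$ and $f_L \ne 0$, the solution $y_L$ increases strictly in time and converges to an equilibrium $v_L^+$. The first Dirichlet eigenvalue of $-\Delta - g'(v_L^+)$ is nonnegative. Otherwise, the integral of $v_L^+ - y_L(t) > 0$ against the first eigenfunction would eventually grow. Suppose that $v_L^+ \le v_L + \delta$ along a subsequence. Then $v_L^+(\zeta_L + \cdot)$ converges to a stable solution $W$ with $U \le W \le U + \delta$. As $\delta < z$, Lemma~\ref{lm:spikes}~(iii) gives $W = U$. This contradicts Lemma~\ref{lm:spikes}~(ii). So $t_L$ exists, and
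\begin{align} \label{eq:small}
y_L(t_L) \le 2\delta \quad \text{outside } B_R(\zeta_L).
\end{align}

In the second step, we find a $T$ independent of $L$ such that
\begin{align} \label{eq:ignited}
y_L(t_L + T) \ge w(\cdot - \zeta_L)
\end{align}
for large $L$, where $w$ is the function from Lemma~\ref{lm:spreading}. At a maximum point of $y_L(t_L) - v_L$ outside $B_R(\zeta_L)$, the equation and~\eqref{eq:delta} would give $0 \le \partial_t y_L \le -\mu^2\delta + f_L$. This is false for large $L$, so the maximum $\delta$ is attained in $B_R(\zeta_L)$. Hence $y_L(t_L + t, \zeta_L + \cdot)$ converges locally uniformly to a solution $Y(t)$, $t \ge 0$, of the undisturbed equation on $\R^d$ with $Y(0) \ge U$ and $Y(0) \ne U$. Since $Y$ is nondecreasing in $t$, it converges locally uniformly to a stationary solution. By Lemma~\ref{lm:spikes}~(iii) this solution is at least $z > \max w$. So $Y(T) > \max w$ on the support of $w$ for some $T$, and~\eqref{eq:ignited} follows.

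In the third step, we describe $y_L$ at the time
\begin{align*}
t_L^* := t_L + T + n T_0, \qquad n := \lfloor \eps L \rfloor,
\end{align*}
where $\eps \in (0,\rho_0/2)$ is small and fixed. Since $\dist(\zeta_L,\partial\Omega_L) \to \infty$, the interior ball condition provides a ball $B$ of radius $\rho_0 L - R_0$ that contains $\zeta_L$ and whose $R_0$-neighborhood lies in $\Omega_L$. Starting from~\eqref{eq:ignited}, we apply Lemma~\ref{lm:spreading} and the comparison principle $n$ times along segments in $B$. This gives
\begin{align} \label{eq:high}
y_L(t_L^*) \ge b \quad \text{on } D_L := B \cap B_n(\zeta_L), \qquad \text{where} \quad |D_L| \ge c\,(\eps L)^d.
\end{align}
On the other hand, $g(2\delta) + 2f_L \le 0$ for large $L$, and $g' \le \lambda$. So for every unit vector $\omega$, the function
\begin{align*}
2\delta + M \exp\big( (1+\lambda)(t - t_L) + R - (\zeta - \zeta_L) \cdot \omega \big)
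\end{align*}
is a supersolution. By~\eqref{eq:small} it lies above $y_L$ at time $t_L$. With $C_1 := (1+\lambda)T_0 + 1$ we conclude that, for large $L$,
\begin{align} \label{eq:low}
y_L(t_L^*) \le 3\delta \le \tfrac34 b \quad \text{outside } B_{C_1 \eps L}(\zeta_L).
\end{align}

In the fourth step, we compare $y_L(t_L^*)$ with the attractor. As $\xi \notin H$, there is an admissible half-space $\{\xi' \cdot \omega > l\}$ that contains $\xi$. Choose $\eps$ with $C_1 \eps < \xi \cdot \omega - l$. For large $L$, the ball $B_{C_1 \eps L}(\zeta_L) \supset D_L$ then lies in $\{\zeta \cdot \omega > lL\}$. So the reflection $\zeta'$ of any $\zeta \in D_L$ lies in $\Omega_L$ and outside this ball. By Lemma~\ref{lm:reflection}, \eqref{eq:high} and~\eqref{eq:low}, every $\theta \in \Theta_L$ satisfies
\begin{align*}
(y_L(t_L^*) - \theta)(\zeta) - (y_L(t_L^*) - \theta)(\zeta') \ge b/4 \qquad (\zeta \in D_L).
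\end{align*}
Therefore $\norm{y_L(t_L^*) - \theta}^2 \ge b^2 |D_L|/32 \ge c\,(\eps L)^d$, which completes the proof.
\end{proof}

The situation is quite different if $g$ satisfies parts~(i) and~(ii) of Condition~\ref{cond:g} but $G \le 0$ everywhere. A nonzero equilibrium on $\Omega_L$ would be a subsolution on a larger ball $B_\ell$, so that ball would carry a positive equilibrium $v$. By~\cite{GNN}, $v$ is radial. The quantity $\frac12 v'^2 + G(v)$ is nonincreasing in the radius, so Hopf's lemma would give $G(v(0)) \ge \frac12 v'(\ell)^2 > 0$. Hence $\Theta_L = \{0\}$. For small $r$, the constants $\pm 2 r \norm{h}_\infty/m^2$ are barriers, and so $\gamma_L(r) \le C L^{d/2} r$. In the Nagumo family, this is the case $1/2 \le a < 1$, while Theorem~\ref{thm:lower} covers $0 < a < 1/2$.

\section{Sharpness of the exponent on balls}

On the unit ball, Theorem~\ref{thm:lower} allows every $\kappa < 2m$. We now show that, for bistable nonlinearities, it fails for every $\kappa > 2m$.

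\begin{cond} \label{cond:ball}
Condition~\ref{cond:g} holds, $\Omega = B_1$ and $h \in L^\infty(\Omega)$. Moreover, the only zeros of $g$ are $0 < a < 1$, and $g'(1) < 0$.
\end{cond}

In this case $a < b < z = 1$. We take $\mu := m/2$ in~\eqref{eq:delta} and fix $a_* \in (a,b)$. We use the following classical facts~\cite{AW}, \cite{FM}. There are a speed $c_0 > 0$ and a front $\Phi$ with
\begin{align*}
\Phi'' + c_0 \Phi' + g(\Phi) = 0, \qquad \Phi' < 0, \qquad \Phi(-\infty) = 1, \qquad \Phi(\infty) = 0.
\end{align*}
There is also a radius $R_1$ such that, for every $c' < c_0$, the undisturbed solution on $\R^d$ with initial value $a_* \mathbf{1}_{B_{R_1}}$ tends to $1$ uniformly on $\{|\zeta| \le c't\}$ as $t \to \infty$.

Fix $\kappa > 2m$. Let $y$ be a solution of~\eqref{eq:pde} with $y(0) \in \Theta_L$ and $\norm{u}_\infty \le \e^{-\kappa L}$. We extend $y$ to negative times by a complete orbit in $\Theta_L$, with $u = 0$ there. The forcing term is bounded by $r := (1 + \norm{h}_\infty)\e^{-\kappa L}$, and $-Cr \le y \le 1 + Cr$. Put $R := R_1 + 2$ and
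\begin{align*}
t_1 := \inf \big\{ t \in \R : \max_{|\zeta| = R} y(t,\zeta) \ge a_* \big\} \in [-\infty,\infty].
\end{align*}
All constants below, and the meaning of ``large $L$'', are independent of $y$.

\begin{lm} \label{lm:centered}
Assume Condition~\ref{cond:ball}, let $\kappa > 2m$, let $L$ be large and let $t_1 > -\infty$. Then
\begin{align} \label{eq:localized}
|y(t,\zeta)| \le C \e^{-c|\zeta|} + \sqrt{r} \qquad (t \le t_1,\ \zeta \in B_L).
\end{align}
If $t_1$ is finite, then moreover $y(t_1) \ge a_*$ on $B_{R_1}$.
\end{lm}

\begin{proof}
In the first step, we prove~\eqref{eq:localized}. Choose $\eta \in (0,m^2)$ with $2G(s) + \eta s^2 < 0$ on $(0,a_*]$. Let $V$ solve $V' = -(-2G(V) - \eta V^2)^{1/2}$ with $V(0) = a_*$. Then $V$ decays exponentially and $V'' + g(V) = -\eta V$. For $|\zeta| \ge R$ put $\ol y(\zeta) := V(|\zeta| - R) + \sqrt r$. For large $L$,
\begin{align*}
\Delta \ol y + g(\ol y) + r \le -\eta V + g(V + \sqrt r) - g(V) + r < 0.
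\end{align*}
This follows from~\eqref{eq:delta} where $V \le \delta$, and from $g' \le \lambda$ elsewhere.

Let $v$ be an $\alpha$-limit point of $y$. It is a radially nonincreasing equilibrium with $v(R) \le a_*$. The quantity $\frac12 v'^2 + G(v)$ is nonincreasing in the radius and nonnegative at the radius $L$. Hence $v' \le -(-2G(v))^{1/2}$ on $[R,L]$, and so $v \le V(\cdot - R)$ there. Consequently $y \le \ol y$ on $\{|\zeta| \ge R\}$ at a sequence of times tending to $-\infty$. By comparison this holds for all $t \le t_1$, which gives~\eqref{eq:localized}.

From now on let $t_1$ be finite. If $t_1 \le 0$, the second assertion follows from Lemma~\ref{lm:reflection}, so let $t_1 > 0$. Choose $m < m_1 < m_2 < \kappa/2$, and $\delta_1 \in (0,\delta)$ with $g' \ge -m_1^2$ on $[-\delta_1,\delta_1]$. By~\eqref{eq:localized} we can fix $R_2$ such that
\begin{align*}
|y(t,\zeta)| \le \delta_1 \quad (t \le t_1,\ |\zeta| \ge R_2) \qquad \text{and} \qquad m_2^2 - (d-1)m_2/R_2 \ge m_1^2.
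\end{align*}

In the second step, we show that
\begin{align} \label{eq:tail}
y(t,\zeta) \ge c\, \e^{-m_2 L} (L - |\zeta|) \qquad (t \le t_1,\ \zeta \in B_L).
\end{align}
For $t \le t_1$ we have $\max y(t) > \delta$, since otherwise $y$ would stay below the supersolution $\delta < a_*$ forever. The maximum is attained in $B_{R_2}$, and $\nabla y$ is uniformly bounded. So $y(t) \ge \delta/2$ on a ball of fixed radius centered in $B_{R_2}$. Since $y \ge -Cr$ and $\partial_t y \ge \Delta y - Cy - Cr$, comparison over one time unit gives a $c_1 \in (0,\delta_1)$ with $y(t) \ge c_1$ on $\ol B_{R_2}$ for all $t \le t_1$. On the annulus $\{R_2 \le |\zeta| \le L\}$, the function $\ul y := c_1(\e^{-m_2|\zeta|} - \e^{-m_2 L})$ satisfies
\begin{align*}
\Delta \ul y + g(\ul y) - r \ge m_1^2 c_1 \e^{-m_2 L} - r > 0,
\end{align*}
and $\ul y \le y$ on the boundary of the annulus. By~\eqref{eq:delta}, the supremum of $(\ul y - y(t))_+$ over the annulus decays at the exponential rate $\mu^2$. As it is bounded on $(-\infty,t_1]$, it vanishes. So $y \ge \ul y$ on all of $B_L$, and~\eqref{eq:tail} follows.

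In the third step, we show that reflection inequalities survive the disturbance. Let $\omega$ be a unit vector and $l \in [1,R]$. On the cap $\Sigma := \{\zeta \in B_L : s > 0\}$, where $s := \zeta \cdot \omega - l$, put
\begin{align*}
\zeta' := \zeta - 2s\omega, \qquad W(t,\zeta) := y(t,\zeta') - y(t,\zeta).
\end{align*}
Then $\partial_t W = \Delta W + kW + F$, where $k$ is a bounded difference quotient of $g$, $|F| \le 2r$, and $F = 0$ for $t < 0$. For $s \ge R + R_2$, both $\zeta$ and $\zeta'$ lie outside $B_{R_2}$. So for $t \le t_1$ we have $k \ge -K(s)$, where $K$ equals a large constant on $[0,R+R_2]$ and equals $m_1^2$ beyond. Define $\psi = \psi(s)$ by
\begin{align*}
\psi'' = K\psi + 2r, \qquad \psi(0) = \psi'(0) = 0.
\end{align*}
Then $0 \le \psi(s) \le C r s\, \e^{m_1 s}$. On the flat part of $\partial\Sigma$ we have $W = \psi = 0$. On the spherical part we have $|\zeta'|^2 = L^2 - 4sl$ and hence $L - |\zeta'| \ge 2s/L$. So~\eqref{eq:tail} and $m_1 + m_2 < \kappa$ give there, for large $L$ and $t \le t_1$,
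\begin{align*}
W \ge c\, s L^{-1} \e^{-m_2 L} \ge C r s\, \e^{m_1 L} \ge \psi.
\end{align*}
For $t \le 0$ we have $W \ge 0$ by Lemma~\ref{lm:reflection}, and therefore $(\partial_t - \Delta + K)(W - \psi) \ge 0$. As $\inf K > 0$ and $W - \psi$ is bounded on $(-\infty,0]$, it follows that $W(0) \ge \psi$. For $0 \le t \le t_1$ we have
\begin{align*}
(\partial_t - \Delta - k)(W - \psi) = F + 2r + (K + k)\psi \ge 0.
\end{align*}
So $W(t_1) \ge \psi \ge 0$ by the maximum principle.

Finally, there is a point $\zeta$ with $|\zeta| = R$ and $y(t_1,\zeta) = a_*$. Let $|\zeta'| < R_1$. The hyperplane that bisects the segment from $\zeta'$ to $\zeta$ separates $\zeta$ from the origin. Its distance from the origin is
\begin{align*}
l = \frac{R^2 - |\zeta'|^2}{2|\zeta - \zeta'|} \in [1,R].
\end{align*}
So the third step gives $y(t_1,\zeta') \ge a_*$.
\end{proof}

\begin{thm} \label{thm:sharp}
Assume Condition~\ref{cond:ball}. Then
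\begin{align*}
\lim_{L \to \infty} L^{-d/2}\, \gamma_L(\e^{-\kappa L}) = 0 \qquad (\kappa > 2m).
\end{align*}
If in addition $h \in C^1(\ol\Omega)$, $h \ge 0$ and $\nabla h(0) \ne 0$, then
\begin{align*}
\liminf_{L \to \infty} L^{-d/2}\, \gamma_L(\e^{-\kappa L}) > 0 \qquad (0 < \kappa < 2m).
\end{align*}
\end{thm}

\begin{proof}
The second assertion follows from Lemma~\ref{lm:profiles} and Theorem~\ref{thm:lower}. So let $\kappa > 2m$, and let $y$ and $t_1$ be as above.

In the first step, we show that, uniformly in $y$ and $t$,
\begin{align} \label{eq:balls}
\min_{0 \le \ell \le L} \norm{y(t) - \mathbf{1}_{B_\ell}} = o(L^{d/2}).
\end{align}
For $t \le t_1$ this follows from~\eqref{eq:localized}, with $\ell = 0$. For later times, let $0 < c' < c_0 < c''$ and let $\eta \in (0,1 - a_*)$ be small. By the choice of $R_1$, comparison and continuous dependence, there are $T, R' > 0$ such that the following holds for large $L$:
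\begin{align} \label{eq:propagate}
\begin{gathered}
\text{if } |\xi| \le L - R' \text{ and } y(t) \ge a_* \text{ on } B_{R_1}(\xi), \\
\text{then } y \ge 1 - \eta \text{ on } [t+T,t+2T] \times B_{R_1 + c'T}(\xi).
\end{gathered}
\end{align}

Suppose that $t_1$ is finite. By Lemma~\ref{lm:centered} we can iterate~\eqref{eq:propagate}, starting from $\xi = 0$ at time $t_1$. This gives
\begin{align} \label{eq:inner}
y(t_1 + t,\zeta) \ge 1 - \eta \qquad \big( |\zeta| \le \min\{c'(t - T), L - R'\} \big).
\end{align}
For the opposite bound we use barriers as in~\cite{FM}. Since $g'(0), g'(1) < 0$ and $\Phi' < 0$, the function $-(c'' - c_0)\Phi' + g(\Phi) - g(\Phi + \eta)$ has a positive infimum if $\eta$ is small. So for large $L$, the functions $\Phi(\zeta \cdot \omega - c''t - s_0) + \eta$ with $|\omega| = 1$ are supersolutions. By~\eqref{eq:localized}, they lie above $y(t_1)$ at $t = 0$ if the constant $s_0$ is large. Hence
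\begin{align*}
y(t_1 + t,\zeta) \le 2\eta \qquad (t \ge 0,\ |\zeta| \ge c''t + C).
\end{align*}
These two bounds cover $B_L$ except for a shell of thickness at most $(c''/c' - 1)L + C$. As $c''/c' - 1$ and $\eta$ can be taken arbitrarily small, \eqref{eq:balls} follows.

If $t_1 = -\infty$, then Lemma~\ref{lm:reflection} shows that $y \ge a_*$ on $B_{R_1}$ at arbitrarily negative times. So~\eqref{eq:inner} holds with these times in place of $t_1$, and~\eqref{eq:balls} holds with $\ell = L$.

In the second step, we show that $\norm{\mathbf{1}_{B_\ell}}_{\Theta_L} = o(L^{d/2})$ uniformly in $\ell \in [0,L]$. Together with~\eqref{eq:balls}, this proves the theorem. Statement~\eqref{eq:propagate} also applies to the undisturbed solution with initial value $1$. An $\omega$-limit point of that solution is therefore an element of $\Theta_L$ within $o(L^{d/2})$ of $\mathbf{1}_{B_L}$. Since $\Theta_L$ is connected and contains $0$, there is for every $\ell$ a $\theta \in \Theta_L$ with $\norm{\theta}^2 = |B_\ell| + o(L^d)$. By~\eqref{eq:balls} at $t = 0$, this $\theta$ lies within $o(L^{d/2})$ of some $\mathbf{1}_{B_{\ell'}}$. Then
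\begin{align*}
\norm{\mathbf{1}_{B_\ell} - \mathbf{1}_{B_{\ell'}}}^2 = \big| |B_\ell| - |B_{\ell'}| \big| = o(L^d),
\end{align*}
and so $\norm{\mathbf{1}_{B_\ell} - \theta} = o(L^{d/2})$.
\end{proof}

For the Nagumo equation with $0 < a < 1/2$ and the profile $h(\xi) = 1 + \xi_1$ on the unit ball, the critical exponent is thus $2\sqrt{a}$ in every dimension.

We close with the limits of these results. Theorem~\ref{thm:sharp} concerns deviations of order $L^{d/2}$ and does not determine $\gamma_L$ on smaller scales. On domains other than balls we do not determine the critical exponent. Constant profiles do not satisfy Condition~\ref{cond:h}. Finally, the Chafee--Infante nonlinearity $g(s) = s - s^3$ is not covered: on large domains its attractor contains sign-changing functions, to which Lemma~\ref{lm:reflection} does not apply. We do not know whether its gain degenerates in the same way.

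\end{document}
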